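\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hV}{\widehat V}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tor}{t_m^{\mathrm{or}}}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal Familywise Testing of One-Sided Hypotheses\\ with Conservative $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ one-sided tests of normal means in which null means may be negative, so that the usual $p$-values are conservative. Empirical Bayes methods try to correct them by learning the null distribution. For familywise error control, the correction must have small relative error at levels of order $1/m$. We determine how much conservativeness can be removed at such levels. We construct corrected $p$-values that control the familywise error rate in finite samples for every vector of means, without a parametric model or a zero assumption. For every prior with some null mass, no valid procedure attains an asymptotically lower rejection threshold, along a set of $m$ of logarithmic density one. In two settings we compute this threshold along all $m$. If the null means end at $-a$ and the signals begin beyond $2a$, the procedure matches the oracle for every null prior, and the factor $2$ is sharp. If the prior has a continuous positive density with Gaussian or heavier tails, no valid procedure matches the oracle: the best $p$-values exceed the oracle ones by an explicit factor, at most $8.89$, which depends only on those tails. For standard normal effects, our procedure makes asymptotically $38.6\%$ of the oracle's discoveries, which is the largest possible fraction. For the Bonferroni, Holm and conditional Bonferroni procedures the fraction tends to zero.
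\end{abstract}

\section{Introduction}

\subsection{One-Sided Hypothesis Tests in the Far Tail}
Let $Z_i\sim N(\mu_i,1)$, $i\in[m]=\{1,\dots,m\}$, be independent, and suppose that we wish to test
\[
H_{0,i}:\mu_i\le0\quad\text{vs.}\quad H_{1,i}:\mu_i>0,\qquad i\in[m].
\]
Write $\mathcal H_0=\{i:\mu_i\le0\}$. The familywise error rate (FWER) of a rejection set $\cR$ is $\PP(\cR\cap\mathcal H_0\neq\emptyset)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bPhi=1-\Phi$.

The usual $p$-value $p_i^{\mathrm{std}}=\bPhi(Z_i)$ treats every null mean as zero, and so wastes power when many are negative. \citet{seo} proposed to estimate the distribution of the null statistics and to recompute the $p$-values from the estimate. Their aim is to obtain exact $p$-values, to which any standard procedure can then be applied.

Standard procedures often operate far in the tail. The Bonferroni cutoff is of order $1/m$. The cutoff of the BH procedure \citep{bh} is of order $m^{-\gamma}$ when it makes $m^{1-\gamma}$ rejections. What matters there is the \emph{ratio} of the corrected $p$-value to the exact one. We ask how close to one this ratio can be brought by a method that remains valid for all means.

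\subsection{Problem Setting}
Our error guarantees hold for fixed means. Power is studied in the hierarchical model
\begin{equation}\label{model}
\mu_i\overset{\mathrm{i.i.d.}}{\sim}G=\pi_0M_0+(1-\pi_0)M_1,\qquad Z_i\mid\mu_i\overset{\mathrm{ind.}}{\sim}N(\mu_i,1),
\end{equation}
where $M_0$ is concentrated on $(-\infty,0]$ and $M_1$ on $(0,\infty)$. For a prior $H$, let $f_H=\phi*H$, let $F_H$ be the law with density $f_H$, and put
\[
V_H(t)=\PP_H(\mu_1\le0,\ Z_1>t)=\int_{\mu\le0}\bPhi(t-\mu)\,dH(\mu).
\]
We call $V_G(Z_i)$ the \emph{oracle $p$-value}. It is the exact $p$-value of \citet{seo} multiplied by $\pi_0$, so it already includes the adjustment for the null proportion.

Throughout, $m\ge2$ and $0<\alpha\le1/2$, and
\[
L=\log m,\qquad \ell=\sqrt{\log m},\qquad v_\alpha=-\log(1-\alpha).
\]
The oracle procedure $\cR^{\mathrm{or}}$ rejects when $Z_i>\tor$, where $mV_G(\tor)=v_\alpha$. Its FWER tends to $\alpha$. Since $\bPhi(t+s)\le e^{-ts}\bPhi(t)$ for $t,s\ge0$, every prior satisfies
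\begin{equation}\label{decay}
V_H(t+s)\le e^{-ts}V_H(t),\qquad V_H(t)\le\bPhi(t)\int_{\mu\le0}e^{t\mu}\,dH(\mu),\qquad t,s\ge0.
\end{equation}

\subsection{Existing Methods and Their Applicability}
\citet{zhao} and \citet{ellis} discard the $p$-values above a cutoff and rescale the rest, and \citet{tian} use discarding for false discovery rate control. For a fixed prior and cutoff, the conditional Bonferroni procedure reduces the multiplicity by at most a constant factor. The methods of \citet{hansen} and \citet{rsw} discount hypotheses whose statistics are individually far below zero. None of these methods deconvolves the distribution of the means.

\citet{seo} fit $M_0$ to the statistics below a truncation point. They use the zero assumption of \citet{efron}, which says that all these statistics are null. For two one-parameter families they prove that the \emph{difference} between estimated and exact $p$-values tends to zero. This gives no control of the ratio in the tail, and they leave open the validity of the resulting multiple testing procedures.

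Validity can be obtained by maximizing over a confidence set for the nuisance parameter \citep{bb}. When that parameter is a prior, this is the $F$-localization method of \citet{iw}; see also \citet{brennan}. Our construction is an instance of their idea. The new results concern its optimality and its exact cost. Whether an oracle can be mimicked was studied by \citet{rv} for a null distribution with unknown location and scale. \citet{cdrv} found minimax rates, up to constants, for estimating the extreme mean under one-sided contamination. We are not aware of an earlier result that identifies the best attainable familywise threshold for conservative nulls.

Our proofs draw on the Hellinger modulus of \citet{dl}, the extremal functions of \citet{gv}, and the use of Gauss--Hermite quadrature to imitate a Gaussian prior, as in \citet{wv}.

\subsection{Our Contributions}
All results below concern a single procedure, whose only input besides the data is $\alpha$.
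\begin{itemize}
\item It controls the FWER for every $m$ and every vector of means (Theorem~\ref{thm:valid}).
\item For every prior with $\pi_0>0$, it attains the lowest possible threshold along almost all $m$. The competitors may be designed with knowledge of that prior, provided that they remain valid under the others (Theorem~\ref{thm:univ}).
\item It matches the oracle for an arbitrary null prior when the signals are sparse or separated from the nulls. We find the exact separation required (Theorem~\ref{thm:gap}).
\item Without separation, learning the null distribution has a cost that need not vanish. We compute it exactly for priors with a density (Theorem~\ref{thm:dens}). For these priors the effective multiplicity can be reduced from $m$ to an explicit multiple of $m/\sqrt{\log m}$, and no further.
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:2} describes the procedure and states the theorems. Section~\ref{sec:3} evaluates the constants, and Section~\ref{sec:4} discusses limitations. The proofs are in the appendices.

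\section{Methods}\label{sec:2}

\subsection{Multiple Testing Procedure}
For finite measures $F,F'$ on $\RR$, let
\[
d(F,F')=\sup_I\bigl|\sqrt{F(I)}-\sqrt{F'(I)}\bigr|,
\]
where $I$ ranges over all intervals, bounded or not. Put $r_m=4\sqrt{L/m}$.

\begin{lemma}\label{lem:cover}
Let $Z_1,\dots,Z_m$ be independent with continuous laws. Fix $S\subset[m]$ and let $\mathbb F=m^{-1}\sum_{i\in S}\delta_{Z_i}$. Then $\PP\{d(\mathbb F,\EE\mathbb F)\ge r_m\}\le m^{-2}$.
\end{lemma}

Algorithm~\ref{alg} uses the largest oracle $p$-value among the priors that fit the data. Both the objective and the constraints are linear in the prior. Since $\hV\le\bPhi$, we always have $p_i^{\mathrm{EB}}\le p_i^{\mathrm{std}}+m^{-2}$.

\begin{algorithm}[!htb]
\caption{Corrected $p$-values and familywise procedure}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} statistics $Z_1,\dots,Z_m$ with empirical distribution $\mathbb F_m$; level $\alpha$.
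\State Let $\mathcal C$ be the set of all priors $H$ on $\RR$ with $d(\mathbb F_m,F_H)<r_m$.
\State Let $\hV(t)=\sup_{H\in\mathcal C}V_H(t)$, with $\hV=\bPhi$ if $\mathcal C$ is empty.
\State Let $p_i^{\mathrm{EB}}=\hV(Z_i)+m^{-2}$.
\State \Return $\hR=\{i: m\,p_i^{\mathrm{EB}}\le v_\alpha\Phi(Z_i)\}$.
\end{algorithmic}
\end{algorithm}

Following \citet{armstrong}, we measure the validity of $p_1,\dots,p_m$ by their average level. We call them \emph{valid on average} if
\begin{equation}\label{avg}
\sum_{i=1}^m\PP(\mu_i\le0,\ p_i\le u)\le mu\qquad\text{for all }u\ge0.
\end{equation}

\begin{theorem}\label{thm:valid}
The following hold for every fixed $\mu\in\RR^m$, and hence under every prior.
\begin{itemize}
\item[(a)] The $p$-values $p_i^{\mathrm{EB}}$ are valid on average.
\item[(b)] The FWER of $\hR$ is at most $\alpha$.
\item[(c)] The BH procedure at level $q$, applied to $\{(p_i^{\mathrm{EB}})^{1/2}+r_m\}^2$, has false discovery proportion at most $q$ with probability at least $1-2m^{-2}$.
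\end{itemize}
\end{theorem}

Part (c) is a confidence envelope argument of the kind used by \citet{gw}. Its correction is asymptotically negligible at levels $m^{-\gamma}$ with $\gamma<1$. The proofs are in Appendix~\ref{app:A}.

\subsection{Arbitrary Priors}
Call a possibly randomized procedure \emph{level $\alpha$} if its FWER under \eqref{model} is at most $\alpha$ for every prior. This class contains every procedure that controls the FWER for all fixed means. Let $N(t)=\#\{i:Z_i>t\}$. We say that $\hR$ is \emph{optimal at $G$ with threshold $t_m$} if $t_m\sim\sqrt{2L}$ and, for every $\eps>0$:
\begin{itemize}
\item[(O1)] with probability tending to one, $\{i:Z_i>t_m+\eps/\ell\}\subset\hR\subset\{i:Z_i>t_m-\eps/\ell\}$;
\item[(O2)] every sequence of level $\alpha$ procedures satisfies $\limsup_m\PP_G\{|\cR|\ge N(t_m-\eps/\ell)\}<1$.
\end{itemize}
A shift of $\eps/\ell$ changes $\bPhi(t_m)$ by a factor tending to $e^{\sqrt2\eps}$. Optimality therefore determines the $p$-value cutoff up to a factor $1+o(1)$. The limit in (O2) cannot be required to be zero, because a procedure may reject everything with probability $\alpha$ and nothing otherwise. \citet{nw} study a related effect of randomization for the false discovery rate.

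Write $h^2(H,G)=\int(\sqrt{f_H}-\sqrt{f_G})^2$. We call priors $H_m$ \emph{indistinguishable} from $G$ if $mh^2(H_m,G)\to0$. A valid method must guard against all such priors.

\begin{lemma}\label{lem:twin}
Let $H_m$ be indistinguishable from $G$, which may depend on $m$. The following hold, also along subsequences.
\begin{itemize}
\item[(a)] $\PP_G(\hV\ge V_{H_m})\to1$.
\item[(b)] If level $\alpha$ procedures satisfy $\PP_G\{|\cR|\ge N(t_m)\}\to1$, then $\limsup mV_{H_m}(t_m)\le v_\alpha$.
\item[(c)] Let $p_1,\dots,p_m$ satisfy \eqref{avg} under every prior, and let $\liminf mV_{H_m}(t_m)>0$. If $\PP_G(p_i\le u_m\text{ whenever }Z_i>t_m)\to1$, then $u_m\ge(1-o(1))V_{H_m}(t_m)$.
\item[(d)] If $t_m\sim\sqrt{2L}$, $mV_{H_m}(t_m)\to v_\alpha$ and $m\hV(t_m)\le v_\alpha+o_P(1)$, then $\hR$ is optimal at $G$ with threshold $t_m$.
\end{itemize}
\end{lemma}

A set $\mathcal M\subset\mathbb N$ has logarithmic density one if $\sum_{m\le n,\,m\notin\mathcal M}1/m=o(\log n)$.

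\begin{theorem}\label{thm:univ}
Let $G$ be any prior with $\pi_0>0$. For large $m$, define $t_m$ by
\[
m\,\sup\{V_H(t_m):h^2(H,G)\le1/m\}=v_\alpha.
\]
There is a set $\mathcal M$ of logarithmic density one along which $\hR$ is optimal at $G$ with threshold $t_m$.
\end{theorem}

No smoothness or moment condition is imposed on $G$. The proof is in Appendix~\ref{app:B}. The next two subsections compute the optimal threshold, and need no exceptional set of $m$.

\subsection{Priors with an Atom or a Gap}
The zero assumption cannot hold exactly under \eqref{model} when $\pi_0<1$, since a non-null statistic can take any real value. The following conditions on the prior take its place.

\begin{theorem}\label{thm:gap}
Let $t_m\sim\sqrt{2\gamma L}$ with $0<\gamma\le1$. Then $\hV(t_m)/V_G(t_m)\xrightarrow{p}1$ in each of the following cases.
\begin{itemize}
\item[(i)] $G$ is fixed and $G(\{0\})>0$.
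\item[(ii)] $M_0$ is any fixed null prior, and $-a$ is the largest point of its support. The quantities $\pi_0$ and $M_1$ may vary with $m$, subject to $\liminf\pi_0>0$ and
\[
G\bigl((0,B)\bigr)=O(m^{-c})\quad\text{for some }c>0\text{ and }B>2\gamma a.
\]
\end{itemize}
If (i) or (ii) holds with $\gamma=1$, then $\hR$ is optimal with threshold $\tor$ and its FWER tends to $\alpha$.

Conversely, if $0<B<2\gamma a$, there are a prior $G$ with support $(-\infty,-a]\cup[B,\infty)$ and priors $H_m$ indistinguishable from it such that $V_{H_m}(t_m)/V_G(t_m)\to\infty$.
\end{theorem}

Case (ii) covers every $M_0$ and $M_1$ when $1-\pi_0=O(m^{-c})$. It also covers all the simulation designs of \citet{seo}, in which $a\le1$ and $B=3$. By Lemma~\ref{lem:twin}, the converse applies to every valid method. The proof is in Appendix~\ref{app:C}.

\subsection{Priors with a Density}
We now allow small effects of both signs.
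\begin{itemize}
\item (Density Assumption) $G$ is fixed and has a bounded density $g$, which is continuous and positive at $0$ and satisfies
\[
-2\mu^{-2}\log g(\mu)\longrightarrow b\in[0,\infty]\qquad\text{as }|\mu|\to\infty.
\]
If $b<\infty$, then $g$ is also bounded away from zero on compact sets.
\end{itemize}
A normal prior with variance $\sigma^2$ has $b=\sigma^{-2}$. Laplace and Student priors have $b=0$, and compactly supported priors have $b=\infty$. For $0<b<\infty$, define
\begin{equation}\label{tau}
\tau(b)=\left\{\frac{(1+b)\rho}{\artanh\rho}\right\}^{1/2},\qquad\rho=\sqrt{\frac b{b+2}},
\end{equation}
and extend by continuity to $\tau(0)=1$ and $\tau(\infty)=\infty$. Put
\begin{equation}\label{K}
K_\gamma(b)=\frac{\kappa}{1-e^{-\kappa}},\qquad\kappa=\frac{2\pi\sqrt{2\gamma}}{\tau(b)},\qquad K_\gamma(\infty)=1.
\end{equation}

\begin{theorem}\label{thm:dens}
Suppose that the density assumption holds, and let $t_m\sim\sqrt{2\gamma L}$ with $0<\gamma\le1$. Then $V_G(t_m)\sim g(0)\bPhi(t_m)/t_m$ and
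\[
\frac{\hV(t_m)}{V_G(t_m)}\xrightarrow{p}K_\gamma(b).
\]
Moreover, there are priors $H_m$ indistinguishable from $G$ with $V_{H_m}(t_m)/V_G(t_m)\to K_\gamma(b)$. In particular, $\hR$ is optimal at $G$ with threshold
\[
\tor+\frac{\log K_1(b)}{\sqrt{2\log m}}.
\]
\end{theorem}

Within this class, the oracle can thus be matched if and only if the tails of the prior are lighter than every Gaussian tail. Lemma~\ref{lem:twin}(c) shows that, at levels of order $1/m$ or larger, no $p$-values that are valid on average have a smaller factor than $K_\gamma(b)$.

The formula has a simple meaning. The data cannot distinguish $G$ from a prior that, near the origin, is concentrated on a lattice through $0$ with spacing $2\pi/\{\tau(b)\ell\}$. The atom at $0$ absorbs small positive effects and counts as null. A null mean $\mu$ contributes to $V_G(t_m)$ with weight about $e^{t_m\mu}$, and $K_\gamma(b)$ is the ratio of the lattice sum of this weight to its integral. The proof is in Appendix~\ref{app:D}.

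\section{Numerical Illustration}\label{sec:3}
For normal priors, Theorem~\ref{thm:dens} translates into numbers of discoveries. When $G=N(0,\sigma^2)$, the null statistics have the skew-normal law considered by \citet{seo}.

\begin{corollary}\label{cor}
Let $G=N(\mu_0,\sigma^2)$. Then
\[
|\hR|/|\cR^{\mathrm{or}}|\xrightarrow{p}K_1(\sigma^{-2})^{-1/(1+\sigma^2)}.
\]
No level $\alpha$ procedure attains a larger fixed fraction with probability tending to one. For the Bonferroni and Holm procedures, and for conditional Bonferroni with a fixed cutoff, the fraction tends to zero in probability.
\end{corollary}

Table~\ref{tab} evaluates \eqref{tau} and \eqref{K}. The entries are limits, and they do not depend on $\alpha$.

\begin{table}[!htb]
\centering
\begin{tabular}{lcccc}
\toprule
Prior & $b$ & $\tau(b)$ & $K_1(b)$ & Fraction in Corollary~\ref{cor}\\
\midrule
Compact support & $\infty$ & $\infty$ & $1$ & --\\
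Normal, $\sigma=1/2$ & $4$ & $1.887$ & $4.75$ & $0.287$\\
Normal, $\sigma=1$ & $1$ & $1.324$ & $6.72$ & $0.386$\\
Normal, $\sigma=2$ & $1/4$ & $1.096$ & $8.11$ & $0.658$\\
Laplace or Student & $0$ & $1$ & $8.89$ & --\\
\bottomrule
\end{tabular}
\caption{The unavoidable inflation $K_1(b)$ of the oracle $p$-values at the familywise threshold.}\label{tab}
\end{table}

\section{Conclusion and Discussion}\label{sec:4}
Conservative one-sided $p$-values can be corrected with a finite-sample guarantee. In the far tail, the correction is asymptotically exact under sparsity or sufficient separation. When the effects are spread continuously around zero with Gaussian or heavier tails, exactness is impossible, and Theorem~\ref{thm:dens} gives the smallest loss.

Some questions remain. First, the power results are asymptotic, and we have not studied them by simulation. Under the density assumption the gain over Bonferroni in the $p$-value cutoff grows only like $\sqrt{\log m}$, and the radius $r_m$ was chosen for ease of proof. Second, Theorem~\ref{thm:univ} says nothing about the exceptional values of $m$. Third, priors whose density jumps at zero are covered by Theorem~\ref{thm:univ}, but we have no closed formula for their threshold. Finally, we have assumed independent normal errors with known variance.

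\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:twin} and Theorem~\ref{thm:valid}}\label{app:A}
The set $\mathcal C$ is weakly open, so $\hV$ is also the supremum over its finitely supported members with rational atoms and weights. It is therefore measurable.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For a fixed interval $I$, the count $X=m\mathbb F(I)$ is a sum of independent Bernoulli variables. With $\lambda=\EE X$, we have $\EE e^{sX}\le\exp\{\lambda(e^s-1)\}$. Chernoff's bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give
\[
\PP\bigl(|\sqrt X-\sqrt\lambda|>\sqrt{5L}\bigr)\le2m^{-5}.
\]
Cut $\RR$ into $|S|$ consecutive cells of $\EE\mathbb F$-mass $1/m$. At most $m^2$ intervals are unions of cells, so with probability at least $1-m^{-2}$ the deviation is at most $\sqrt{5L}$ for all of them. Any interval lies between two such unions, the inner one possibly empty, whose masses are within $2/m$ of its own. Hence $\sqrt m\,d(\mathbb F,\EE\mathbb F)\le\sqrt{5L}+\sqrt2<4\ell$.
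\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We may assume $\mathcal H_0\ne\emptyset$. Let $G_\mu=m^{-1}\sum_i\delta_{\mu_i}$ and $V=V_{G_\mu}$, so that $mV(t)=\sum_{i\in\mathcal H_0}\PP(Z_i\ge t)$. By Lemma~\ref{lem:cover}, outside an event of probability at most $m^{-2}$ we have $G_\mu\in\mathcal C$, and hence $\hV\ge V$.

(a) Since $V$ is continuous and decreasing, $\sum_{i\in\mathcal H_0}\PP\{V(Z_i)\le x\}\le mx$ for $x\ge0$. For $u\ge m^{-2}$, the left side of \eqref{avg} is thus at most $m(u-m^{-2})+m\cdot m^{-2}$. For smaller $u$ it is zero.

(b) If $v=v_\alpha-1/m\le0$, nothing is rejected. Otherwise let $t$ solve $mV(t)=v\Phi(t)$. When $\hV\ge V$, every rejected statistic is at least $t$. For $i\in\mathcal H_0$, put $x_i=\bPhi(t-\mu_i)\le\bPhi(t)$. Then $\log(1-x_i)\ge-x_i/\Phi(t)$, so $\prod_{i\in\mathcal H_0}(1-x_i)\ge e^{-v}$. The FWER is at most
\[
1-(1-\alpha)e^{1/m}+m^{-2}\le\alpha-(1-\alpha)/m+m^{-2}\le\alpha.
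\]

(c) Apply Lemma~\ref{lem:cover} also with $S=\mathcal H_0$. With probability at least $1-2m^{-2}$, for all $t$, at most $m\{\hV(t)^{1/2}+r_m\}^2$ null statistics lie in $[t,\infty)$. At the smallest rejected statistic, the BH rule bounds this quantity by $q$ times the number of rejections.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
The total variation distance between the laws of the data under $G$ and $H_m$ is at most $\sqrt m\,h(H_m,G)\to0$.

(a) By Lemma~\ref{lem:cover}, the event $H_m\in\mathcal C$ has probability tending to one under $H_m$, and hence under $G$.

(b) Work under $H_m$. Given the data, the events $\{\mu_i>0\}$ are independent with probabilities $\pi(Z_i)$, where $\pi$ is nondecreasing by the monotone likelihood ratio property. If $|\cR|\ge N(t_m)$, then $\prod_{i\in\cR}\pi(Z_i)\le\prod_{Z_i>t_m}\pi(Z_i)$. Therefore
\[
1-\alpha\le\EE\prod_{i\in\cR}\pi(Z_i)\le\{1-V_{H_m}(t_m)\}^m+o(1)\le e^{-mV_{H_m}(t_m)}+o(1).
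\]

(c) Under $H_m$, the number $X$ of null statistics above $t_m$ is binomial with mean $mV_{H_m}(t_m)$, so $\EE X^2=O\{(\EE X)^2\}$. Let $A$ be the event in the statement. Then $mu_m\ge\EE X1_A\ge\EE X-\{\EE X^2\,\PP(A^c)\}^{1/2}=(1-o(1))\EE X$.

(d) The first inequality in \eqref{decay} also holds for $\hV$. Together with (a), it shows that, with probability tending to one,
\[
m\hV(t_m+\eps/\ell)\le v_\alpha e^{-\eps},\qquad m\hV(t_m-\eps/\ell)\ge mV_{H_m}(t_m-\eps/\ell)\ge v_\alpha e^{\eps}.
\]
Since $\hV$ is nonincreasing, (O1) follows. Part (b), applied along subsequences, gives (O2).
\end{proof}

\section{Proof of Theorem~\ref{thm:univ}}\label{app:B}
From now on $m$ is large, and $C,c$ denote positive constants that do not depend on $m$ and may change from line to line. Call $H$ \emph{close} to $G$ if $d(F_H,F_G)\le2r_m$. With probability at least $1-m^{-2}$ we have $G\in\mathcal C$, and then every member of $\mathcal C$ is close to $G$.

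We use two standard facts. If a positive measure $\tilde H$ has mass $M$, then the triangle inequality gives
\begin{equation}\label{norm}
|\sqrt M-1|\le h(\tilde H,G),\qquad h(\tilde H/M,G)\le2h(\tilde H,G).
\end{equation}
The second is the two-constants theorem \citep[Section 4.3]{ransford}. If an analytic function is bounded by $A$ in a half-disc or half-plane, and by $A'\le A$ on a boundary segment of harmonic measure $\varpi$ at a point, then its modulus at that point is at most $A'^{\,\varpi}A^{1-\varpi}$.

Put $\bar V(t;x)=\sup\{V_H(t):h^2(H,G)\le1/x\}$.

\begin{lemma}\label{lem:splice}
Uniformly over all $G$, all $H$ close to $G$ and all $t\ge0$,
\[
V_H(t)\le(1+o(1))\,\bar V(t;m/L^{10})+m^{-2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1. A pointwise bound.} Fix $z\in\RR$ and let $A=f_G(z)+f_H(z)+1/m$. For complex $|\zeta|\le1/\ell$,
\[
|\phi(z+\zeta-\mu)|\le C\{\phi(z-\mu)+1/m\},
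\]
as is seen by separating $|z-\mu|\le3\ell$ from $|z-\mu|>3\ell$. Hence $|f_G(z+\zeta)|+|f_H(z+\zeta)|\le CA$. The function $U(\zeta)=\int_z^{z+\zeta}(f_H-f_G)$ is thus bounded by $C\sqrt A$ on this disc. By closeness, it is bounded by $Cr_m\sqrt A$ on the real diameter.

At points with $|\zeta|\le2L^{-3/2}$, the arc of either half-disc has harmonic measure $O(1/L)$. Since $r_m^{-O(1/L)}=O(1)$, the two-constants theorem gives $|U|\le Cr_m\sqrt A$ at these points. Put $\eta=L^{3/2}r_m$. Cauchy's estimate yields $|(f_H-f_G)(z+iy)|\le C\eta\sqrt A$ for $|y|\le L^{-3/2}$. Taking $y=0$ shows that $\sqrt A\le C(\sqrt{f_G(z)}+\eta)$. Thus
\begin{equation}\label{strip}
|(f_H-f_G)(z+iy)|\le C\{\eta\sqrt{f_G(z)}+\eta^2\},\qquad|y|\le L^{-3/2}.
\end{equation}

\emph{Step 2. Localization.} Let $k(\mu)=e^{-\mu^2/(2L^6)}=\EE e^{iY\mu}$, where $Y\sim N(0,L^{-6})$. Set $\tilde H=(1-k)G+kH$ and $u=f_{\tilde H}-f_G$. We have
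\[
\int\phi(z-\mu)e^{iy\mu}\,d(H-G)(\mu)=e^{iyz-y^2/2}(f_H-f_G)(z+iy),
\]
and the left side is bounded by one. Since $\PP(|Y|>L^{-3/2})\le2e^{-L^3/2}$, averaging over $Y$ and using \eqref{strip} gives $|u|\le C(\eta\sqrt{f_G}+\eta^2)$. Consequently
\[
(\sqrt{f_{\tilde H}}-\sqrt{f_G})^2\le\min(|u|,u^2/f_G)\le C\eta^2.
\]
The decay of $k$ gives $\int_{|z|>L^4}|u|\le Ce^{-L^2/8}$. Hence $h^2(\tilde H,G)\le CL^8/m$. By \eqref{norm}, the normalization of $\tilde H$ is within squared Hellinger distance $L^{10}/m$ of $G$. Finally, $k=1-o(1)$ on $[-2\ell,0]$, and means below $-2\ell$ contribute at most $m^{-2}$ to $V_H(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
The function $\bar V(\cdot\,;x)$ is Lipschitz, is at least $V_G$, and decreases strictly to zero on $[0,\infty)$ by \eqref{decay}. For large real $x$ there is therefore a unique $t(x)\ge0$ with $x\bar V(t(x);x)=v_\alpha$, and $t_m=t(m)$. Since $\pi_0>0$,
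\begin{equation}\label{range}
ce^{-Ct}\le V_G(t)/\bPhi(t)\le\bar V(t;x)/\bPhi(t)\le1,\qquad t\ge0.
\end{equation}
In particular $t(x)\sim\sqrt{2\log x}$.

Let $x'>x$ and $h^2(H,G)\le1/x$. By convexity, $H'=(x/x')H+(1-x/x')G$ satisfies $h^2(H',G)\le1/x'$, and $x'V_{H'}\ge xV_H$. So $t(x)$ is nondecreasing. The ratio $\bar V(t;x)/\bPhi(t)$ is nonincreasing in $x$, and also in $t$ because $\bPhi$ is log-concave. It follows that
\[
\Lambda(x)=-\log\{\bar V(t(x);x)/\bPhi(t(x))\}
\]
is nondecreasing. By \eqref{range}, $0\le\Lambda(x)\le C\sqrt{\log x}$.

Put $x_\pm=mL^{\pm10}$ and $D_m=\Lambda(x_+)-\Lambda(x_-)$. The same monotonicity properties give
\begin{equation}\label{sandwich}
e^{-\Lambda(x_+)}\bPhi(t_m)\le\bar V(t_m;x_+)\le\frac{v_\alpha}m\le\bar V(t_m;x_-)\le e^{-\Lambda(x_-)}\bPhi(t_m).
\end{equation}
For any $x$, the sum of $1/m$ over those $m\le n$ with $x\in[x_-,x_+]$ is $O(\log\log n)$. Integrating against $d\Lambda$ gives $\sum_{m\le n}D_m/m\le C\sqrt{\log n}\,\log\log n$, where finitely many initial terms are omitted. Hence $\mathcal M=\{m:D_m\le L^{-1/4}\}$ has logarithmic density one.

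Along $\mathcal M$, all terms of \eqref{sandwich} are asymptotically equal. The second term provides priors with $h^2(H_m,G)\le1/(mL^{10})$ and $mV_{H_m}(t_m)\to v_\alpha$. The fourth term and Lemma~\ref{lem:splice} give $m\hV(t_m)\le v_\alpha+o_P(1)$. Now apply Lemma~\ref{lem:twin}(d).
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:C}
We first show that close priors have nearly equal integrals against suitable entire functions.

\begin{lemma}\label{lem:entire}
Let $\beta\ge0$, and suppose that
\[
T(z):=\min\{F_G((-\infty,z]),F_G((z,\infty))\}\le C_0e^{-\beta z^2/(2+2\beta)}.
\]
Let $\psi$ be entire, with $|\psi(x+iy)|\le A_j\exp(c_jx^2/2+c_3y^2/2)$ for $j=1,2$, where $c_1<\beta/(\beta+2)$, $c_2<0$ and $c_3<1$. If $H$ is close to $G$, then
\[
\Bigl|\int\psi\,d(H-G)\Bigr|\le C(r_mA_1+r_m^2A_2),
\]
where $C$ depends only on $C_0,\beta,c_1,c_2,c_3$.
\end{lemma}

\begin{proof}
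We may assume $c_1,c_2>-1$. Let $u(z)=\int\psi(z+iy)\phi(y)\,dy$. For independent standard normal $X,Y$, the mean value property gives $\EE u(\mu+X)=\EE\psi(\mu+X+iY)=\psi(\mu)$. Shifting the contour shows that, for any real $\xi$,
\[
u(z)=\frac1{\sqrt{2\pi}}\int\psi(\xi+iy)\,e^{(\xi+iy-z)^2/2}\,dy.
\]
Differentiate in $z$ and then take $\xi=z/(1+c_j)$. This gives
\[
|u(z)|+|u'(z)|\le CA_j(1+|z|)\exp\{c_jz^2/(2+2c_j)\},\qquad j=1,2.
\]
Since $c_1/(1+c_1)<\beta/(2+2\beta)$ and $c_2<0$, we obtain $\int|u'|\sqrt T\le CA_1$ and $\int|u'|\le CA_2$. By closeness, the distribution functions of $F_H$ and $F_G$ differ at $z$ by at most $4r_m\sqrt{T(z)}+4r_m^2$. Integration by parts in $\int\psi\,d(H-G)=\int u\,d(F_H-F_G)$ finishes the proof.
\end{proof}

The case $\beta=0$ applies to every $G$. Given $0<\theta<1$, choose $\eta>0$ with $\theta^2<1-2\eta$. Then $\theta\ell|y|\le\theta^2L/(2-4\eta)+(1-2\eta)y^2/2$. So for entire $\psi$ and $H$ close to $G$,
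\begin{equation}\label{band}
|\psi(x+iy)|\le Ae^{\theta\ell|y|}\quad\Longrightarrow\quad\Bigl|\int\psi(\mu)e^{-\eta\mu^2/2}\,d(H-G)(\mu)\Bigr|\le CAm^{-c}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $t=t_m$. As $\hV\ge V_G$ with probability tending to one, the first assertion follows if $\limsup V_H(t)/V_G(t)\le1$ for every sequence $H=H_m$ close to $G$.

\medskip
\emph{Case (i).} Since $F_H\to F_G$ weakly, characteristic functions show that $H\to G$ weakly. For fixed $s>0$, the function $e^{s\mu}1\{\mu\le0\}$ is bounded and upper semicontinuous. By \eqref{decay}, $\limsup V_H(t)/\bPhi(t)\le\int_{\mu\le0}e^{s\mu}dG$. Let $s\to\infty$ and use $V_G(t)\ge G(\{0\})\bPhi(t)$.

\medskip
\emph{Case (ii).} Because $-a$ is in the support of $M_0$, we have $V_G(t)\ge\bPhi(t)e^{-at-o(\ell)}$. It suffices to prove
\begin{equation}\label{goal}
V_H(t)\le V_G(t)+C\bPhi(t)e^{-at-c\ell}.
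\end{equation}
Choose $\theta\in[1/2,1)$ with $\theta^2B>2\gamma a$, and take $\eta$ as in \eqref{band}. Put
\[
w=(a+B)/2,\qquad x_*=(B-a)/2,\qquad q(\mu)=\sqrt{(\mu+a)(B-\mu)}.
\]
As $q^2=w^2-(\mu-x_*)^2$, one of the two values of $q$ is within $w$ of $i(\mu-x_*)$. Hence $|\operatorname{Re}q|$ and $|\operatorname{Im}\mu|$ differ by at most $w$.

\emph{Step 1. Mass in the gap.} The entire function $\psi=\cosh^2(\theta\ell q/2)$ satisfies the hypothesis of \eqref{band} with $A=e^{\theta\ell w}=m^{o(1)}$. It takes values in $[0,1]$ on $\RR\setminus(-a,B)$, and $G((-a,B))$ is polynomially small. Therefore
\begin{equation}\label{gapmass}
\int_{(-a,B)}e^{\theta\ell q(\mu)}\,d(H+G)(\mu)\le C.
\end{equation}
Let $x_0=-a+\delta$, with $0<\delta<\min(1,w/2)$ to be fixed below. If $x_0<\mu\le0$, then $q(\mu)\ge(\mu+a)\sqrt{B/a}$, so $t\mu-\theta\ell q(\mu)\le-at-c\delta\ell$. By \eqref{gapmass}, these means contribute at most $C\bPhi(t)e^{-at-c\delta\ell}$ to $V_H(t)$.

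\emph{Step 2. A Fourier bound to the left of the gap.} Define
\[
J(z)=\int_{\mu\le x_0}e^{z(\mu-x_0)-\mu^2/2}\,d(H-G)(\mu),\qquad\operatorname{Re}z\ge0.
\]
This function is bounded by $2$ and analytic in the open half-plane. By \eqref{band}, the Fourier transform of $\nu=e^{-\eta\mu^2/2}(H-G)$ is $O(m^{-c})$ on $[-\ell/2,\ell/2]$. It is bounded by $2$ everywhere. Let
\[
\chi(\mu)=e^{-(1-\eta)\mu^2/2}\,\Phi\bigl(\sqrt\ell\,(x_*-\mu)\bigr).
\]
Since $|\Phi(x+iy)|\le e^{y^2/2}$, shifting the contour by $\pm i/4$ bounds the Fourier transform of $\chi$ at $\omega$ by $Ce^{\ell/32-|\omega|/4}$. Fourier inversion, split at frequency $\ell/4$, now gives
\[
\Bigl|\int e^{i\omega\mu}\chi(\mu)\,d\nu(\mu)\Bigr|\le Ce^{-\ell/32},\qquad|\omega|\le\ell/4.
\]
Outside $(x_0,B-\delta)$, the factor $\Phi(\sqrt\ell(x_*-\mu))$ differs from $1\{\mu\le x_0\}$ by at most $e^{-\ell w^2/8}$. By \eqref{gapmass}, that interval has $(H+G)$-mass at most $Ce^{-\theta\ell\sqrt{\delta w}}$. Thus $|J(i\omega)|\le Ce^{-c\ell\sqrt\delta}$ for $|\omega|\le\ell/4$, with $c$ independent of $\delta$.

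\emph{Step 3. Extrapolation.} At any real $z\in(0,3\ell]$, this segment has harmonic measure at least $(2/\pi)\arctan(1/12)$ in the right half-plane. Hence $|J(z)|\le Ce^{-c_0\ell\sqrt\delta}$ there, with $c_0$ independent of $\delta$. It follows that
\begin{align*}
\int_{\mu\le x_0}\bPhi(t-\mu)\,d(H-G)(\mu)&=\int_t^\infty\phi(z)e^{zx_0}J(z)\,dz\\
&\le C\bPhi(t)e^{-at+3\ell\delta-c_0\ell\sqrt\delta}+m^{-4}.
\end{align*}
Fix $\delta$ with $3\delta<c_0\sqrt\delta$. The assumption on $G((0,B))$ gives $\int_{\mu\le x_0}\bPhi(t-\mu)\,dG\le V_G(t)+m^{-c}\bPhi(t)$. Together with Step 1, this proves \eqref{goal}.

\medskip
\emph{The familywise statements.} We have $\tor\sim\sqrt{2L}$, so Lemma~\ref{lem:twin}(d) with $H_m=G$ gives optimality. Null means below $-a-1$ contribute a vanishing fraction of $V_G(\tor)$, where $a=0$ in case (i). Hence $mV_G(\tor+\eps/\ell)\to v_\alpha e^{-\sqrt2\eps}$. By (O1), the lower limit of the FWER is at least $1-\exp(-v_\alpha e^{-\sqrt2\eps})$. Let $\eps\to0$ and use Theorem~\ref{thm:valid}(b).

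\medskip
\emph{The converse.} Let $E=(-\infty,-a]\cup[B,\infty)$, and let $G$ be the harmonic measure of $\mathbb C\setminus E$ at $0$. It is the image under $x\mapsto1/x$ of the arcsine law on $[-1/a,1/B]$, so its density is
\[
g(x)=\frac{\sqrt{aB}}{\pi|x|\,|q(x)|},\qquad x\in E.
\]
Choose $\theta>1$ with $\theta^2B<2\gamma a$, and let $R=\theta\ell$. Use the branch of $q$ with positive real part on $\mathbb C\setminus E$. For $|\omega|\le R$, the function $e^{i\omega\mu-Rq(\mu)}$ is bounded and analytic there. Its boundary values on the two sides of $E$ are $e^{i\omega x\pm iR|q(x)|}$, and by symmetry the two sides carry equal harmonic measure. Evaluation at $0$ gives
\[
e^{-R\sqrt{aB}}=\int_Ee^{i\omega x}\cos(R|q(x)|)\,g(x)\,dx,\qquad|\omega|\le R.
\]
Thus $H_m=\{1-\cos(R|q|)\}G+e^{-R\sqrt{aB}}\delta_0$ is a probability measure, and the Fourier transform of $H_m-G$ vanishes on $[-R,R]$. This transform is bounded. Since $xg(x)\in L^1+L^2$, its derivative is the sum of a bounded function and an $L^2$ function, with norms bounded uniformly in $R$. As $f_G(z)\ge c/(1+z^2)$, Plancherel's identity yields
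\[
h^2(H_m,G)\le C\int(1+z^2)(f_{H_m}-f_G)^2\,dz\le CR^2e^{-R^2}=o(1/m).
\]
Finally, \eqref{decay} gives $V_{H_m}(t)/V_G(t)\ge\exp(at-R\sqrt{aB})\to\infty$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:dens} and Corollary~\ref{cor}}\label{app:D}
Let $e_0,e_1,\dots$ be the orthonormal Hermite functions in $L^2(\RR)$, with $e_0(x)=\pi^{-1/4}e^{-x^2/2}$, and let $S_n(x,y)=\sum_{k<n}e_k(x)e_k(y)$. We use four known results.

\begin{itemize}
\item[(H1)] \emph{Mehler's formula} \citep{szego}. For $0<s<1$ and complex $x,y$,
\[
\mathsf M_s(x,y):=\sum_{k\ge0}s^ke_k(x)e_k(y)=\frac1{\sqrt{\pi(1-s^2)}}\exp\left\{\frac{4sxy-(1+s^2)(x^2+y^2)}{2(1-s^2)}\right\}.
\]
In particular, for real $x,y$ and $\rho=(1-s)/(1+s)$,
\begin{equation}\label{mehler}
\sum_{k\ge0}s^k|e_k(x+iy)|^2=C_s\exp(-\rho x^2+y^2/\rho).
\end{equation}
\item[(H2)] \emph{The sine kernel limit} \citep[Section 3.5]{agz}. Locally uniformly on $\RR^2$,
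\[
\frac1{\sqrt{2n}}S_n\Bigl(\frac x{\sqrt{2n}},\frac y{\sqrt{2n}}\Bigr)\longrightarrow\frac{\sin(x-y)}{\pi(x-y)}.
\]
\item[(H3)] \emph{Gauss--Hermite quadrature} \citep{szego}. Let $x_1,\dots,x_n$ be the zeros of $e_n$. For polynomials $p$ of degree less than $2n$,
\[
\sum_j\frac{p(x_j)e^{-x_j^2}}{S_n(x_j,x_j)}=\int p(x)e^{-x^2}dx.
\]
By the remainder formula, the left side is at most the right side for any polynomial with $p^{(2n)}\ge0$, and so for every even power of $x$.
\item[(H4)] \emph{The Graham--Vaaler majorant} \citep{gv}. For $\vartheta,\tau'>0$ and $\Delta=2\pi/\tau'$, the function $e^{\vartheta x}1\{x\le0\}$ has an entire majorant of exponential type at most $\tau'$ with integral $\Delta/(1-e^{-\vartheta\Delta})$. Being nonnegative and integrable, the majorant equals $|\chi|^2$ on $\RR$ for some $\chi\in L^2$ with Fourier transform supported in $[-\tau'/2,\tau'/2]$ \citep[Section 7.5]{boas}.
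\end{itemize}

Both halves of the proof use the same scaling. Given $D,\tau'>0$ and $0<\rho<1$, put
\[
\lambda=\sqrt{D/2},\qquad s=\frac{1-\rho}{1+\rho},\qquad\Delta=\frac{2\pi}{\tau'},
\]
and take odd integers $n\sim\tau'^2L/(4D)$. Then
\begin{equation}\label{sn}
s^{-n}=m^{\tau'^2\artanh(\rho)/(2D)+o(1)},
\end{equation}
and by (H2), locally uniformly,
\begin{equation}\label{sine}
\mathcal S_m(x,y):=\frac\lambda\ell S_n\Bigl(\frac{\lambda x}\ell,\frac{\lambda y}\ell\Bigr)\longrightarrow\mathcal S(x,y):=\frac{\sin\{\tau'(x-y)/2\}}{\pi(x-y)}.
\end{equation}
Write $t=t_m$ and $\vartheta=\sqrt{2\gamma}$. We have $\bPhi(t-x/\ell)/\bPhi(t)\to e^{\vartheta x}$ locally uniformly in $x$, and this ratio is at most $e^{tx/\ell}$ for $x\le0$. Dominated convergence gives
\begin{equation}\label{oracle}
\ell\,V_G(t)/\bPhi(t)\longrightarrow g(0)/\vartheta.
\end{equation}

\begin{lemma}[Upper bound]\label{lem:up}
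If $H_m$ is close to $G$ for each $m$, then $\limsup V_{H_m}(t)/V_G(t)\le K_\gamma(b)$.
\end{lemma}

\begin{proof}
\emph{Step 1. Parameters.} Fix $0<\tau'<\tau(b)$. Take $\beta=0$ if $b=0$. Otherwise take $\beta<b$ sufficiently near $b$, or sufficiently large if $b=\infty$. Then $g(\mu)e^{\beta\mu^2/2}$ is bounded, so the tail condition of Lemma~\ref{lem:entire} holds. Choose $\rho$ slightly above $\sqrt{\beta/(\beta+2)}$, and then $D$ slightly below $(1+\beta)\rho$. With $\rho_2=2\rho/(1+\rho^2)$, we can arrange that
\begin{equation}\label{par}
\beta-\rho D<\frac\beta{\beta+2},\qquad\beta-\rho_2D<0,\qquad\frac D\rho-\beta<1,\qquad\frac D{\artanh\rho}>\tau'^2.
\end{equation}
Indeed, at $D=(1+\beta)\rho$ each of the first two inequalities is equivalent to $\rho^2>\beta/(\beta+2)$. The last follows from \eqref{tau} by continuity. By \eqref{sn}, $s^{-n}\le m^{1/2-c}$.

\emph{Step 2. A test function.} Take $\chi$ from (H4), and let $\chi_m(x)=\int\mathcal S_m(x,y)\chi(y)\,dy$. This is an orthogonal projection, so $\|\chi_m\|_2\le\|\chi\|_2$. If $x_m\to x$, then $\mathcal S_m(x_m,\cdot)\to\mathcal S(x,\cdot)$ pointwise, with bounded squared norms $\mathcal S_m(x_m,x_m)$. The convergence is therefore weak in $L^2$, and $\chi_m(x_m)\to\chi(x)$. So $\chi_m\to\chi$ locally uniformly. By the lemmas of Fatou and Scheff\'e, $|\chi_m|^2\to|\chi|^2$ in $L^1$.

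The entire function
\[
\psi_m(\mu)=\ell\,\chi_m(\ell\mu)\,\overline{\chi_m(\ell\bar\mu)}\,e^{\beta\mu^2/2}
\]
is nonnegative on $\RR$. Since $g(\mu)e^{\beta\mu^2/2}$ is bounded and continuous at $0$, we have $\int\psi_m\,dG\to g(0)\|\chi\|_2^2$.

By the Cauchy--Schwarz inequality, $\ell|\chi_m(\ell\mu)|^2\le C\sum_{k<n}|e_k(\lambda\mu)|^2$. Apply \eqref{mehler} with the parameters $s$ and $s^2$, noting that $(1-s^2)/(1+s^2)=\rho_2>\rho$. We get
\begin{align*}
|\psi_m(x+iy)|&\le Cs^{-n}\exp\{(\beta-\rho D)x^2/2+(D/\rho-\beta)y^2/2\},\\
|\psi_m(x+iy)|&\le Cs^{-2n}\exp\{(\beta-\rho_2D)x^2/2+(D/\rho-\beta)y^2/2\}.
\end{align*}
By \eqref{par}, Lemma~\ref{lem:entire} applies. Since $r_ms^{-n}\to0$, it gives
\begin{equation}\label{psiH}
\int\psi_m\,dH_m\longrightarrow\frac{g(0)\Delta}{1-e^{-\vartheta\Delta}}.
\end{equation}

\emph{Step 3. Conclusion.} For fixed $R$, we have $\ell e^{t\mu}\le(1+o(1))\psi_m(\mu)$ uniformly on $[-R/\ell,0]$. To bound the contribution of the other null means, apply \eqref{band} with $\theta=1/2$ to $(\sin w/w)^2$, where $w=\ell(\mu-\mu')/4$. As $g$ is bounded, this gives $H_m([\mu'-1/\ell,\mu'])\le C/\ell$ uniformly over $|\mu'|\le1$. Hence
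\[
\ell\int_{\mu<-R/\ell}e^{t\mu}\,dH_m\le Ce^{-\vartheta R/2}+\ell e^{-t}.
\]
Combine this with \eqref{decay}, \eqref{oracle} and \eqref{psiH}, and let $R\to\infty$. The upper limit of $V_{H_m}(t)/V_G(t)$ is at most $\vartheta\Delta/(1-e^{-\vartheta\Delta})$. Now let $\tau'\uparrow\tau(b)$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:low}
There are priors $H_m$ indistinguishable from $G$ such that $\liminf V_{H_m}(t)/V_G(t)\ge K_\gamma(b)$.
\end{lemma}

\begin{proof}
If $b=\infty$, take $H_m=G$. Otherwise fix $b<\beta'<\beta$ and $\tau'>\tau(\beta)$, and let $\rho=\sqrt{\beta/(\beta+2)}$ and $D=(1+\beta)\rho$. By \eqref{sn}, $s^n\le m^{-1/2-c}$. Define the quadrature measure and its error by
\[
Q=\sum_j\frac{\delta_{x_j/\lambda}}{\lambda S_n(x_j,x_j)},\qquad\mathcal E(f)=\int f\,dQ-\int f(\mu)\,d\mu.
\]

\emph{Step 1. The error on a Gaussian.} Put $p=1/\rho$ and $p'=\sqrt{p^2-1}$. By (H1), $\mathsf M_{\sqrt s}(x,y)$ is a constant multiple of $\exp\{-p(x^2+y^2)/2+p'xy\}$. Hence, for real $w$,
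\[
\int\mathsf M_{\sqrt s}(x,y)\,\mathsf M_{\sqrt s}(x,w-y)\,dy=C\exp(-px^2+p'wx-pw^2/4).
\]
Set $x=\lambda\mu$ and $w=z/(p'\lambda)$. Then $p\lambda^2=(1+\beta)/2$ and $pw^2/4=(\beta+2)z^2/(4+4\beta)$. Expanding the two kernels gives
\begin{equation}\label{expand}
\phi(z-\mu)e^{-\beta\mu^2/2}=Ce^{-\beta z^2/(4+4\beta)}\sum_{j,k\ge0}s^{(j+k)/2}B_{jk}(z)\,e_j(\lambda\mu)e_k(\lambda\mu),
\end{equation}
where $B_{jk}(z)=\int e_j(y)e_k(w-y)\,dy$ has modulus at most one.

By (H3), $\mathcal E$ annihilates the terms with $j+k<2n$. For the other terms, take $s<\tilde s<1$ and $\tilde\rho=(1-\tilde s)/(1+\tilde s)$. By \eqref{mehler}, $|e_j(x)e_k(x)|\le C\tilde s^{-(j+k)/2}e^{-\tilde\rho x^2}$. Expanding $e^{(1-\tilde\rho)x^2}$ in even powers and using (H3) shows that $\int e^{-\tilde\rho\lambda^2\mu^2}dQ\le\int e^{-\tilde\rho\lambda^2\mu^2}d\mu$. We may therefore apply $\mathcal E$ to \eqref{expand} term by term, and the series is bounded by $Cn(s/\tilde s)^n$. Choosing $\tilde s$ near one, we obtain
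\begin{equation}\label{qerr}
\bigl|\mathcal E\bigl(\phi(z-\mu)e^{-\beta\mu^2/2}\bigr)\bigr|\le Cm^{-1/2-c}e^{-\beta z^2/(4+4\beta)},\qquad z\in\RR.
\end{equation}

\emph{Step 2. A smooth part of $G$.} Fix $\eps>0$. The function $g(\mu)e^{\beta'\mu^2/2}$ is bounded away from zero and continuous at $0$. The translates of $e^{-(\beta-\beta')\mu^2/4}$ span a dense subspace of $C_0(\RR)$, because its Fourier transform has no zeros. Approximate uniformly, by such a combination, a narrow continuous bump at $0$ of height slightly below $\sqrt{g(0)}$. This produces a finite real sum $P(\mu)=\sum_ka_ke^{y_k\mu}$ such that
\[
W(\mu):=P(\mu)^2e^{-\beta\mu^2/2}\quad\text{satisfies}\quad0\le W\le g,\qquad W(0)\ge(1-\eps)g(0).
\]
Define the positive measure $\tilde H_m=(g-W)\,d\mu+W\,dQ$. Since $\phi(z-\mu)e^{y\mu}=e^{yz+y^2/2}\phi(z+y-\mu)$, inequality \eqref{qerr} gives
\[
|f_{\tilde H_m}(z)-f_G(z)|\le Cm^{-1/2-c}e^{C|z|-\beta z^2/(4+4\beta)}.
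\]
Also $f_G(z)\ge ce^{-\beta'z^2/(2+2\beta')}$, and $\beta'<\beta$. Therefore
\[
h^2(\tilde H_m,G)\le\int(f_{\tilde H_m}-f_G)^2/f_G=o(1/m).
\]
By \eqref{norm}, the mass of $\tilde H_m$ tends to one and its normalization $H_m$ is indistinguishable from $G$.

\emph{Step 3. The atoms near zero.} Since $n$ is odd, $0$ is a node. By the Christoffel--Darboux formula, the other nodes are the zeros of $S_n(\cdot,0)$. The function $\mathcal S(\cdot,0)$ changes sign at each $-k\Delta$ with $k\ge1$, and $\mathcal S(x,x)=1/\Delta$. So by \eqref{sine}, for each fixed $k\ge0$, the measure $Q$ has an atom in $(-\infty,0]$ at $(-k\Delta+o(1))/\ell$, of mass $(\Delta+o(1))/\ell$. It follows that
\[
\liminf\frac{\ell\,V_{H_m}(t)}{\bPhi(t)}\ge W(0)\,\Delta\sum_{k\ge0}e^{-\vartheta k\Delta}\ge(1-\eps)\frac{g(0)\Delta}{1-e^{-\vartheta\Delta}}.
\]
Divide by \eqref{oracle}. A diagonal choice with $\eps\to0$, $\beta\to b$ and $\tau'\to\tau(b)$ completes the proof.
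\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dens}]
The formula for $V_G$ is \eqref{oracle}. Take $H_m$ from Lemma~\ref{lem:low}. By Lemmas~\ref{lem:twin}(a) and~\ref{lem:up}, with probability tending to one,
\[
K_\gamma(b)-o(1)\le\frac{V_{H_m}(t_m)}{V_G(t_m)}\le\frac{\hV(t_m)}{V_G(t_m)}\le K_\gamma(b)+o(1).
\]
This proves both limits. For $t_m=\tor+\log K_1(b)/\sqrt{2L}$, equation \eqref{oracle} gives $mV_G(t_m)\to v_\alpha/K_1(b)$. Lemma~\ref{lem:twin}(d) then gives optimality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The statistics are i.i.d.\ $N(\mu_0,1+\sigma^2)$, so $\EE N(\tor)=m^{\sigma^2/(1+\sigma^2)+o(1)}\to\infty$. For fixed $x$, the normal tail expansion and Chebyshev's inequality give
\[
N(\tor+x/\sqrt{2L})/N(\tor)\xrightarrow{p}e^{-x/(1+\sigma^2)}.
\]
The first two assertions now follow from (O1) and (O2).

For fixed $u\in(0,1)$, the proportion of the $p_i^{\mathrm{std}}$ below $u$ converges to a limit in $(0,1)$. Hence, with probability tending to one, each of the three named procedures rejects only when $p_i^{\mathrm{std}}\le C/m$. By \eqref{oracle}, $m\bPhi(\tor)\to\infty$. Their thresholds therefore eventually exceed $\tor+x/\sqrt{2L}$ for every fixed $x$, and the last assertion follows on letting $x\to\infty$.
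\end{proof}

\end{document}
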